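# CREDIT AT THE BOUNDARY: OPTIMAL REPAIR CREDIT FOR LEARNING-AUGMENTED MAXCUT

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing predicted labels on a region of a graph can lower the optimum. A certified-gain theorem weighs this loss against a credit earned by the algorithm that completes the labels. For signed MaxCut/Max-2Lin, the known credit is $(1-\alpha)C_W$, where $\alpha\approx0.878$ is the Goemans–Williamson ratio and $C_W$ is the weight satisfied inside the region. Edges leaving the region earn nothing. We determine their worth up to an absolute constant. If they have weight $D$ and the residual instance has weight $M$, a randomized polynomial-time repair earns an additional $\Omega(D/\log(2M/D))$, for every graph and every prediction. Under the Unique Games Conjecture, no polynomial-time algorithm can guarantee more than $O(D/\log(2M/D))$. We also replace the flow certificate by a computable loss term that is never larger. Consequently, correct labels on an arbitrary vertex set touching an $\varepsilon$ fraction of the weight give the optimal ratio $\alpha+\Theta(\varepsilon/\log(2/\varepsilon))$.

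## 1 Introduction

A learned model can assist a graph algorithm by proposing labels for some vertices and leaving the rest to a solver. The AIRGraph framework (Anonymous, 2026) decides whether to enforce such a proposal by comparing two numbers. A *certificate* $U$ bounds the drop in the optimum. A *repair credit* measures how far the completed solution must exceed the solver's usual guarantee. For signed MaxCut, the resulting certified-gain theorem (Theorems 3.4 and 4.8 of that paper) reads

$$\operatorname{val}(R_W)\ \ge\ \alpha\,\mathrm{OPT}+(1-\alpha)C_W-\alpha U. \tag{1}$$

Here $W$ is the labeled region, $R_W$ is the completed assignment, and $C_W$ is the weight that the labels satisfy inside $W$.

This credit can overlook most of the edges that a proposal touches. A random set containing an $\varepsilon$ fraction of the vertices has about an $\varepsilon^2$ fraction of the weight inside it and about $2\varepsilon$ on its boundary. If $W$ is an independent set, (1) certifies no gain even when every label is correct. This leads to our question: *how much credit can the boundary of a commitment earn?*

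The difficulty is that the remaining edges may be much heavier than the boundary. A rounding that favors boundary edges must therefore leave the ratio on all other edges almost intact. Earlier work on revealed labels either keeps the base ratio $\alpha$ and credits only internal edges, or credits the boundary and lowers the base ratio to about $0.858$ (Cohen-Addad et al., 2024).

We show that this tradeoff is exponentially favorable. A gain of $\gamma$ on every boundary edge costs only $e^{-\Omega(1/\gamma)}$ on the other edges.

**Contributions.**

(1) **A stronger certified-gain theorem.** We add $\Omega(D/\log(2M/D))$ to the right side of (1), with no assumption on the graph or the labels. We also allow a semidefinite loss term that is at most the flow certificate (Theorem 3.1 and Proposition 3.2).

(2) **A matching limit.** Under the Unique Games Conjecture (UGC), the new term is optimal up to a constant factor, even for proposals with certified loss zero (Theorem 5.1). In particular, no credit linear in $D$ is possible.

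(3) **The value of an arbitrary set of correct labels.** Labels touching an $\varepsilon$ fraction of the weight are worth $\Theta(\varepsilon/\log(2/\varepsilon))$ in the approximation ratio (Corollary 3.3).

Section 2 discusses earlier work. Sections 3–5 state the guarantee, the repair, and the lower bound. Appendix A contains the proofs.

## 2 Related Work

**Certified commitments.** Augmented-instance regret, the certificate–repair rule, and the MaxCut flow certificate are due to Anonymous (2026). Li & Hai (2026) verify learned reductions that preserve an optimum or a stated ratio. We keep the first framework and improve both terms of its polynomial-time MaxCut guarantee.

**MaxCut with revealed labels.** Cohen-Addad et al. (2024) reveal correct labels pairwise independently with probability $\varepsilon$. They observe a ratio of about $\alpha+\Omega(\varepsilon^2)$. They also prove the ratio $\alpha_{\rm RT}+(1-\alpha_{\rm RT}-o(1))(2\varepsilon-\varepsilon^2)$, where $\alpha_{\rm RT}\approx0.858$. Our bound exceeds both for small $\varepsilon$ and does not need the revealed set to be random.

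**Rounding beyond a random hyperplane.** The ratio of Goemans & Williamson (1995) can be improved for bounded degree (Buhai et al., 2026), low-dimensional vector solutions (Chang et al., 2026), and graphs with large independent sets (Ghoshal et al., 2026). Skewing the hyperplane along a distinguished vector goes back to Matuura & Matsui (2001), and bias-dependent thresholds to Lewin et al. (2002). Buhai et al. analyze threshold shifts that have a linear effect and a quadratic cost. Our repair combines an oscillating skew with a shift of this kind that cancels its harmful term.

**Hardness and noise stability.** Raghavendra (2008) shows under UGC that a semidefinite program is optimal for each fixed constraint satisfaction problem, but this does not identify the rate studied here. Our lower bound starts from the sphere instances of Feige & Schechtman (2002) and ends with the biased long-code reduction of Khot et al. (2007) and Austrin (2010). Mossel & Neeman (2015) transfer Gaussian stability to the sphere through spherical harmonics. Their error is polynomial in the dimension, which is too large here, so we prove the estimate we need. Our majorants follow the Beurling–Selberg idea and the smoothing-and-Taylor method of Diakonikolas et al. (2010).

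## 3 Certificate–Repair Framework

A signed instance $G$ has nonnegative edge weights $w_{ij}$ and signs $\sigma_{ij}\in\{\pm1\}$. Parallel edges are allowed. The value $\operatorname{val}(x)$ of $x\in\{\pm1\}^V$ is the weight of the edges with $x_ix_j=\sigma_{ij}$. Ordinary MaxCut has every sign equal to $-1$.

A commitment prescribes labels $\hat x$ on $W\subseteq V$ up to a common sign. Its *augmented-instance regret*, AIR, is the resulting drop in the optimum. A number $U\ge\mathrm{AIR}$ is a *safe certificate*. Let $P_W$ and $N_W$ be the internal edges that $\hat x$ satisfies and violates, and put $C_W=w(P_W)$. Let $d_i$ be the weight joining $i\in W$ to $V\setminus W$, and put $D=\sum_{i\in W}d_i$.

The residual instance $G^{\rm res}$ replaces $W$ by one *hub* vertex $0$. Internal edges are dropped, and a boundary edge $ij$ with $i\in W$ becomes an edge $0j$ of sign $\sigma_{ij}\hat x_i$. Thus

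$$\mathrm{AIR}=\mathrm{OPT}(G)-C_W-\mathrm{OPT}(G^{\rm res}). \tag{2}$$

Let $M$ be the total weight of $G^{\rm res}$ and define

$$B_W=\frac{D}{\ln(2M/D)},\qquad\text{with } B_W=0\text{ if }D=0.$$

Write $\mathrm{SDP}(G)$ for the maximum of $\sum w_{ij}(1+\sigma_{ij}\langle u_i,u_j\rangle)/2$ over unit vectors obeying the triangle inequalities

$$|\langle u_i,u_k\rangle\pm\langle u_j,u_k\rangle|\le1\pm\langle u_i,u_j\rangle. \tag{3}$$

The *relaxed regret* is $U^{\rm sdp}=\mathrm{SDP}(G)-C_W-\mathrm{SDP}(G^{\rm res})$. Finally,

$$\alpha=\min_{-1<r\le1}\frac{1+\frac2\pi\arcsin r}{1+r}.$$

The minimum is attained only at one point $\rho\in(0.689,0.690)$ (Goemans & Williamson, 1995).

### 3.1 Certified gain with boundary credit

**Theorem 3.1 (Boundary credit).** *There are an absolute constant $c_0>0$ and a randomized polynomial-time repair that, for every signed instance and commitment, returns an assignment $R_W$ obeying the commitment with*

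$$\mathbb E\operatorname{val}(R_W)\ \ge\ C_W+\alpha\,\mathrm{SDP}(G^{\rm res})+c_0B_W. \tag{4}$$

*Hence, for every safe certificate $U$ and also for $U=U^{\rm sdp}$,*

$$\mathbb E\operatorname{val}(R_W)\ \ge\ \alpha\,\mathrm{OPT}(G)+(1-\alpha)C_W+c_0\frac{D}{\ln(2M/D)}-\alpha U. \tag{5}$$

*Taking the better of $R_W$ and a Goemans–Williamson solution retains ratio $\alpha$ for every prediction.*

The credit is computable in linear time, before the residual is solved. The guarantee can also be made certain. When $D>0$, repeating the rounding until (4) holds with $c_0/2$ takes $O(M/B_W)$ trials in expectation. As usual, we treat semidefinite optimization and Gaussian sampling as exact. For $D>0$, polynomially many bits of precision make the error small enough to absorb in $c_0$.

### 3.2 A smaller loss term

The flow certificate of Anonymous (2026) fixes a root $i_0\in W$. It chooses $q_e\in[0,w_e]$ for $e\in N_W$, a number $\eta\in[0,1]$, and overloads $o_e\ge0$ for $e\in P_W$. One must simultaneously route $q_e$ between the ends of each $e\in N_W$, and $\eta d_i$ from each $i\in W$ to $i_0$, through $P_W$ with capacities $w_e+o_e$. Then $U^{\rm flow}$ is the minimum of

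$$\sum_{e\in N_W}(w_e-q_e)+\sum_{e\in P_W}o_e+(1-\eta)D/2.$$

**Proposition 3.2 (Relaxed regret).** *For every commitment and root, $U^{\rm sdp}\le U^{\rm flow}$.*

We do not claim that $U^{\rm sdp}$ bounds AIR. It is valid in (5) because the repair is measured against the relaxation. With it, the certified gain strictly exceeds the flow-certified gain in (1) whenever $D>0$. For example, correct labels on an independent set of a satisfiable instance have $C_W=U^{\rm sdp}=0$, and they now receive gain $c_0B_W$.

### 3.3 Correct labels

**Corollary 3.3 (Arbitrary revealed sets).** *Suppose $\hat x$ agrees with an optimal assignment and the edges touching $W$ carry at least an $\varepsilon$ fraction of the weight. Then the repair has expected ratio $\alpha+\Omega(\varepsilon/\ln(2/\varepsilon))$. Assuming UGC and $\mathrm{NP}\ne\mathrm{RP}$, this advantage is optimal up to a constant factor.*

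A single vertex always has a correct label up to sign. The corollary therefore applies, with no prediction, to any instance in which one vertex touches an $\varepsilon$ fraction of the weight. The algorithmic bound also holds if each label is revealed with probability at least $\varepsilon$, under arbitrary dependence.

## 4 The Signed MaxCut Repair

Solve the residual relaxation and let $u_0$ be the hub vector. For a standard Gaussian vector $g$ and a unit vector $u$, put

$$g_u=\langle g,u\rangle,\qquad t=g_{u_0},\qquad b_u=\langle u,u_0\rangle,\qquad \epsilon_u=\sqrt{1-b_u^2}.$$

For a frequency $\omega>0$, define

$$k_\omega(t)=\frac{t\sin\omega t}{\omega}-\cos\omega t.$$

Let $\bar k_\omega$ be $k_\omega\mathbf 1_{|t|\le\omega}$ minus its Gaussian mean, so that $|\bar k_\omega|\le4$. With small absolute constants $p,\beta\le1/4$, the repair chooses one of three rules and applies it to all vectors, including $u_0$.

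1. **Plain**, with probability $1-2p$. Label $u$ by $\operatorname{sgn}g_u$.
2. **Tilted**, with probability $p$. Do the same, but draw $g$ with density $1+\beta\bar k_\omega(t)$ relative to the Gaussian measure, by rejection sampling.
3. **Shifted**, with probability $p$. Use the plain label unless $0<\epsilon_u\le1/30$. In that case use
$$\operatorname{sgn}\Big(g_u-\frac{\beta b_u}{\omega}P_u(Y_u)\Big),\qquad Y_u=\frac{t-b_ug_u}{\epsilon_u}.$$
Here $P_u$ is the Hermite expansion of $y\mapsto\sin(\omega\epsilon_uy)$, truncated to degrees at most $1+\omega^2\epsilon_u^2/6$.

**Theorem 4.1 (Exponential tradeoff).** *There are absolute constants $c_1,\omega_0>0$ such that the following holds for all $\omega\ge\omega_0$ and all vectors obeying (3). An edge with relaxed value $y=(1+\sigma_{ij}\langle u_i,u_j\rangle)/2$ is satisfied with probability at least $(\alpha-e^{-c_1\omega^2})y$. If the edge touches the hub, the probability is at least $(\alpha+c_1/\omega^2)y$.*

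The success probability of a hub edge, conditioned on $t$, has a corner at $t=0$. It therefore responds to the oscillation at order $\omega^{-2}$. For an edge whose plane is far from $u_0$, that probability is smooth and the response is exponentially small. The shifted rule handles the intermediate case of an endpoint close to $\pm u_0$. Appendices A.1–A.2 give the calculation.

## 5 Limits of Repair Credit

**Theorem 5.1 (Optimality).** *Assume UGC. There are absolute constants $C_0,\delta_0>0$ with the following property. Fix a rational $\delta\in(0,\delta_0]$ and put $B=\delta/\ln(2/\delta)$. For signed instances of total weight $1$ with a vertex of weighted degree $\delta$, it is NP-hard to distinguish*

$$\mathrm{OPT}\ge\frac{1+\rho}2-B\qquad\text{from}\qquad \mathrm{OPT}\le\alpha\,\frac{1+\rho}2+C_0B.$$

*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves (5) with $C_0+2$ in place of $c_0$. This holds even if $D/M=\delta$, the ratio $C_W/M$ is any prescribed nonnegative rational, $U^{\rm flow}=0$, and the algorithm may violate the commitment.*

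The construction lives on a sphere of dimension $n=\Theta(\log(1/\delta))$. Heavy rotation-invariant edges force an assignment to be nearly a hemisphere, and a short walk carries this restriction to the hub's neighbors. The assignment could still profit from the direction of its hemisphere. A small reweighting of the heavy edges can cancel any even polynomial of degree up to a small multiple of $n$ in the direction's hub coordinate. The remaining profit is $O(1/n)$ per unit of hub weight. Appendices A.4–A.7 prove these steps.

## 6 Discussion and Conclusion

**Scope and limitations.** The constants are far apart, and we make no empirical claim. The repair is randomized and solves a semidefinite program. The lower bound concerns signed instances and worst-case regions, so it does not limit algorithms for independently revealed labels. It assumes UGC, of which OpenAI (2026) has announced a proof. We leave the Vertex Cover and Independent Set certificates of Anonymous (2026) unchanged.

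**Conclusion.** Under UGC and $\mathrm{NP}\ne\mathrm{RP}$, the best polynomial-time repair credit for signed MaxCut, as a function of $C_W$, $D$, and $M$, is

$$(1-\alpha)C_W+\Theta\!\left(\frac{D}{\log(2M/D)}\right).$$

## References

Anonymous. Certify before you commit: Test-time structural-regret certificates for learning-augmented graph optimization. Submission to ICLR 2027, 2026.

P. Austrin. Towards sharp inapproximability for any 2-CSP. *SIAM J. Comput.*, 39(6), 2010.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev, and Y. Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216, 2026.

H.-C. Chang, S. Ghoshal, and E. Lee. Max Cut with small-dimensional SDP solutions. arXiv:2604.13971, 2026.

V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Max-Cut with ε-accurate predictions. arXiv:2402.18263, 2024.

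I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 20(3), 2002.

S. Ghoshal, N. Huang, E. Lee, K. Makarychev, and Y. Makarychev. On the approximability of Max-Cut on 3-colorable graphs and graphs with large independent sets. arXiv:2604.10318, 2026.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6), 1995.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37(1), 2007.

M. Lewin, D. Livnat, and U. Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *IPCO*, 2002.

H. Li and M. Hai. CASP: Learning-augmented offline approximation with verifiable certificates and bounded-loss PAC guarantees. arXiv:2607.14545, 2026.

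S. Matuura and T. Matsui. 0.863-approximation algorithm for MAX DICUT. *APPROX*, 2001.

E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 19, 2010. Numbering as in arXiv:math/0703683.

E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 17, 2015. Numbering as in arXiv:1210.4126.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

## A Proofs and Technical Detail

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A.1 The response of one edge to the tilt

Fix unit vectors $u,v$ with $r=\langle u,v\rangle\in(-1,1)$. Let $\zeta$ be the distance from $u_0$ to their span, and put

$$F=\operatorname{sgn}g_u\operatorname{sgn}g_v,\qquad\theta_{uv}=\frac{b_v-rb_u}{\sqrt{1-r^2}},\qquad\mathcal D(x)=e^{-x^2/2}\int_0^xe^{y^2/2}\,dy.$$

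Inserting the factor $y/x$ in the integral gives $\mathcal D(x)\ge(1-e^{-x^2/2})/x$ for $x>0$.

**Lemma A.1.** *We have $\mathbb E k_\omega(t)=0$ and $\mathbb E[k_\omega(t)F]=I_{uv}+I_{vu}$, where*

$$I_{uv}=\sqrt{\frac2\pi}\,\frac{b_u}\omega\,\mathbb E[\sin(\omega t)\operatorname{sgn}g_v\mid g_u=0]=\frac{2b_u}{\pi\omega}e^{-\omega^2\zeta^2/2}\,\mathcal D(\omega\theta_{uv}).$$

*Proof.* Write $k_\omega=t\psi-\psi'$ with $\psi=\sin(\omega t)/\omega$. Gaussian integration by parts in direction $u_0$ gives $\mathbb Ek_\omega=0$ and $\mathbb E[k_\omega F]=\mathbb E[\psi\,\partial_{u_0}F]$. The distributional derivative of $\operatorname{sgn}g_u$ is $2b_u$ times the Dirac mass at $g_u=0$. This gives the first expression.

Given $g_u=0$, we have $g_v=\sqrt{1-r^2}\,Z$ and $t=\theta_{uv}Z+\zeta Z'$, with $Z,Z'$ independent standard normals. The conditional expectation is therefore $e^{-\omega^2\zeta^2/2}\,\mathbb E\sin(\omega\theta_{uv}|Z|)$. The function $y(x)=\mathbb E\sin(x|Z|)$ solves $y'=\sqrt{2/\pi}-xy$ with $y(0)=0$. Hence $y=\sqrt{2/\pi}\,\mathcal D$. □

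### A.2 Rounding proof

*Proof of Theorem 4.1.* Each rule almost surely gives opposite labels to opposite vectors, and (3) is invariant under sign changes. We may therefore consider an equality edge between $u$ and $v$, with $r=\langle u,v\rangle$. The plain rule satisfies it with probability $(1+\frac2\pi\arcsin r)/2$.

For $r\notin[0.6,0.8]$, this probability is at least $\alpha'(1+r)/2$ for an absolute $\alpha'>\alpha$. Fix $p$ with $(1-2p)\alpha'>\alpha$. The plain rule alone then proves both claims for these edges.

Now let $r\in[0.6,0.8]$. Let $\Delta_T$ and $\Delta_S$ be the changes in the expected product of the two labels under the tilted and shifted rules, relative to the plain rule. The edge is satisfied with probability at least $\alpha(1+r)/2+p(\Delta_T+\Delta_S)/2$. Lemma A.1 and the Gaussian tail bound give

$$\Delta_T=\beta(I_{uv}+I_{vu})+O(e^{-\omega^2/2}). \tag{6}$$

*Case 1: $\epsilon_u,\epsilon_v>1/30$.* Here $\Delta_S=0$. By (3), the numbers $(1+b_ux+b_vx'+rxx')/4$ form a distribution on $\{\pm1\}^2$. Under it, $(1,x,x')$ has the same Gram matrix as $(u_0,u,v)$.

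Any three of the four vectors $(1,\pm1,\pm1)$ are linearly independent. So $\zeta=0$ forces a support of at most two points. Since $|r|<1$, one point has $x=x'$ and the other has $x\ne x'$. They share a coordinate, so $|b_u|=1$ or $|b_v|=1$. Compactness now bounds $\zeta$ below by an absolute constant on the set where $r\in[0.6,0.8]$ and $\epsilon_u,\epsilon_v\ge1/30$. Thus $|\Delta_T|\le Ce^{-c\omega^2}$.

*Case 2: $\epsilon:=\epsilon_u\le1/30$.* Negate both vectors if necessary so that $b_u>0$, and put $z=\omega^2\epsilon^2/2$. By (3), $|b_v-r|\le1-b_u\le\epsilon^2$. It follows that $v$ is not shifted and that

$$b_v\ge\tfrac12,\qquad0.4\le\theta_{vu}\le1,\qquad|\theta_{uv}|\le\frac{(1+r)\epsilon^2}{\sqrt{1-r^2}}\le3\epsilon^2,\qquad\zeta\le\epsilon.$$

The lower bound on $\mathcal D$ gives, for large $\omega$,

$$I_{vu}\ge\frac{e^{-z}}{4\omega^2}. \tag{7}$$

We show that $\Delta_S$ nearly cancels $\beta I_{uv}$. Both vanish if $\epsilon=0$, so assume $\epsilon>0$. Write $P=P_u$, $Y=Y_u$, and $Z=(g_v-rg_u)/\sqrt{1-r^2}$. The standard normals $Y,Z$ are jointly independent of $g_u$. Their correlation $\eta=\theta_{uv}/\epsilon$ satisfies $|\eta|\le3\epsilon\le1/10$.

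The degree-$m$ Hermite component of $\sin(\omega\epsilon Y)$ has squared norm $e^{-2z}(2z)^m/m!$ for odd $m$, and vanishes for even $m$. Since $P$ keeps the degrees $m\le1+z/3$,

$$\mathbb EP(Y)^2\le4^{1+z/3}e^{-2z}\sum_{m\ge0}\frac{(z/2)^m}{m!}\le4e^{-z}. \tag{8}$$

Conditioning on $Z$ multiplies the degree-$m$ component by $\eta^m$. Cauchy–Schwarz gives

$$\begin{aligned}\big|\mathbb E[(\sin(\omega\epsilon Y)-P(Y))\operatorname{sgn}Z]\big|^2&\le e^{-2z}\sum_{m>1+z/3}\frac{(2z\eta^2)^m}{m!}\\&\le10^4\eta^4e^{-2z}\sum_{m>z/3}\frac{(z/50)^m}{m!}\le\frac{Ce^{-2z}}{\omega^4}.\end{aligned}\tag{9}$$

For the last step, the final sum is at most $e^{-z}\exp(e^3z/50)\le e^{-z/2}$, while $\eta^2\le18z/\omega^2$.

Let $\varphi$ be the standard normal density and put $H(x,y)=\mathbb E[\operatorname{sgn}g_v\mid g_u=x,\,Y=y]$. Then

$$\Delta_S=-2\,\mathbb E\int_0^{\beta b_uP(Y)/\omega}\varphi(x)H(x,Y)\,dx.$$

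The conditional variance of $g_v$ is $(1-r^2)(1-\eta^2)\ge1/3$. So $x\mapsto\varphi(x)H(x,y)$ is $C$-Lipschitz, uniformly in $y$. Replacing the integrand by its value at $0$ and using (8) yields

$$\Delta_S\ge-\sqrt{\frac2\pi}\,\frac{\beta b_u}\omega\,\mathbb E[P(Y)\operatorname{sgn}Z]-\frac{C\beta^2e^{-z}}{\omega^2}.$$

Lemma A.1 gives $I_{uv}=\sqrt{2/\pi}\,(b_u/\omega)\,\mathbb E[\sin(\omega\epsilon Y)\operatorname{sgn}Z]$. Combining these with (6), (7), and (9),

$$\Delta_T+\Delta_S\ge\frac{\beta e^{-z}}{\omega^2}\Big(\frac14-\frac C\omega-C\beta\Big)-Ce^{-\omega^2/2}.$$

Choose $\beta$ small and $\omega_0$ large, so that the bracket is at least $1/8$. Every edge then loses at most $Ce^{-c\omega^2}$. A hub edge has $z=0$ and gains at least $c/\omega^2$. Since $(1+r)/2\in[0.8,0.9]$, both claims follow after adjusting $c_1$ and $\omega_0$. □

### A.3 Certified-gain proofs

*Proof of Theorem 3.1.* If $D=0$, use the plain rule. Otherwise, the hub edges contribute at least $D/2$ to an optimal residual vector solution, since negating $u_0$ preserves feasibility. Put $x=2M/D\ge2$ and $\omega^2=K\ln x$. By Theorem 4.1, the expected residual value is at least

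$$\alpha\,\mathrm{SDP}(G^{\rm res})+\frac{c_1D}{2K\ln x}-\frac D2\,x^{1-c_1K}.$$

For a large absolute $K$, the last term is at most half the middle term for all $x\ge2$. Labeling each $i\in W$ by $\hat x_ix_0$ adds $C_W$ and proves (4). The polynomials $P_u$ have degree $O(\ln x)$, so the running time is polynomial.

For safe $U$, (2) gives $\mathrm{SDP}(G^{\rm res})\ge\mathrm{OPT}(G)-C_W-U$. The same inequality holds for $U^{\rm sdp}$ because $\mathrm{SDP}(G)\ge\mathrm{OPT}(G)$. This proves (5), and the fallback claim is immediate.

The residual value lies in $[0,M]$. One trial therefore reaches the bound (4) with $c_0/2$ with probability at least $c_0B_W/(2M)$, which justifies the remark on repetition. □

*Proof of Proposition 3.2.* Take optimal vectors for $G$. By (3), $\ell(i,j)=(1-\hat x_i\hat x_j\langle u_i,u_j\rangle)/2$ is a semimetric on $W$ with values in $[0,1]$. The internal edges contribute

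$$C_W+\sum_{N_W}w_e\ell(e)-\sum_{P_W}w_e\ell(e).$$

Keep the vectors outside $W$. Giving the hub the vector $\hat x_{i_0}u_{i_0}$ loses at most $\sum_id_i\ell(i,i_0)$ on the boundary, again by (3). Giving it a vector orthogonal to all others loses at most $D/2$. Both choices are feasible, so for every $\eta\in[0,1]$,

$$U^{\rm sdp}\le\sum_{N_W}w_e\ell(e)-\sum_{P_W}w_e\ell(e)+\eta\sum_id_i\ell(i,i_0)+(1-\eta)\frac D2.$$

Decomposing a feasible flow into paths gives

$$\sum_{N_W}q_e\ell(e)+\eta\sum_id_i\ell(i,i_0)\le\sum_{P_W}(w_e+o_e)\ell(e).$$

Substitute this inequality and use $\ell\le1$. □

*Proof of Corollary 3.3.* Normalize the total weight to $1$. An optimal assignment satisfies at least half the weight at each vertex. Summing over $W$ gives $2w(N_W)\le2C_W+D$. Hence

$$\varepsilon\le C_W+w(N_W)+D\le2C_W+3D/2,$$

so $C_W\ge\varepsilon/4$ or $D\ge\varepsilon/3$. Apply (5) with $U=\mathrm{AIR}=0$, using $M\le1$ and $\mathrm{OPT}\le1$.

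For small $\varepsilon$, optimality follows from Theorem 5.1 with a rational $\delta\in[\varepsilon,2\varepsilon]$ and $W$ the distinguished vertex. For $\varepsilon$ bounded below it is trivial.

Under random revelation, the touched fraction $\theta$ has mean at least $\varepsilon$. Discarding the event $\theta<\varepsilon/2$ gives $\mathbb E[\theta/\ln(2/\theta)]\ge\varepsilon/(2\ln(4/\varepsilon))$, which proves the remark after the corollary. □

### A.4 Near-optimal assignments on the sphere

Let $n$ be large and give $\mathbb S=S^{n-1}$ its uniform probability measure. From now on, $t$ denotes a coordinate on $\mathbb S$. Under the uniform measure it has density $\Theta(\sqrt n)(1-t^2)^{(n-3)/2}$, satisfies $\Pr[|t|>y]\le2e^{-ny^2/2}$, and has $\mathbb E(\sqrt n\,t)^k\le k^{k/2}$ for even $k$. Means of functions on $[-1,1]$ refer to this law. Let $\xi$ be a coordinate of a uniform point of $S^{n-2}$.

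Let $A_rf(u)$ be the average of $f$ over $\{v:\langle u,v\rangle=r\}$. Put

$$A=A_\rho,\qquad h_a=\operatorname{sgn}\langle a,\cdot\rangle,\qquad\kappa(r)=\frac r{\sqrt{1-r^2}},\qquad s=\frac2\pi\arcsin\rho=\langle h_a,Ah_a\rangle.$$

A step of $A_r$ sends $t=\langle a,u\rangle$ to $rt+\sqrt{(1-r^2)(1-t^2)}\,\xi$. For $r\ge0$ this gives

$$h_a(u)\,A_rh_a(u)=\Pr\big[|\xi|\le\kappa(r)\kappa(|t|)\big]. \tag{10}$$

For $r<0$ the left side is nonpositive. Denote the right side at $r=\rho$ by $\phi(t)$. Then $\phi(t)\ge c\min(1,\sqrt n|t|)$.

Suppose a random variable $t'$ satisfies $\Pr[\sqrt n|t'|\le x]\le Cx$ for $0\le x\le1$, with $C\ge1$. Every jointly distributed $Y\in[0,2]$ then satisfies

$$\mathbb E[Y\phi(t')]\ge c\,(\mathbb EY)^2. \tag{11}$$

Indeed, the left side is at least $cx(\mathbb EY-2Cx)$, and we may take $x=\mathbb EY/(4C)$.

We use two results for a mean-zero $f:\mathbb R^n\to\{\pm1\}$ and $r$-correlated standard Gaussian vectors $g,g'$, where $0<r<1$.

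- **Borell (1985).** $\mathbb Ef(g)f(g')\le\frac2\pi\arcsin r$.
- **Mossel & Neeman (2015, Corollary 1.9).** If this bound is attained up to $\eta$, then $f$ is within $L^1$ distance $C_r\eta^{c_r}$ of the $\pm1$ indicator of a halfspace, where $C_r,c_r>0$ do not depend on $n$.

Since $f$ has mean zero, the halfspace can be moved through the origin at the cost of doubling the distance.

**Lemma A.2.** *For large $n$, every odd Borel $f:\mathbb S\to\{\pm1\}$ admits $a\in\mathbb S$ with $\langle f,Af\rangle\le s-c\|f-h_a\|_1^2$.*

*Proof.* In this proof, a subscript $m$ on a function denotes its degree-$m$ spherical harmonic component. Choose $a$ so that $f_1$ is a nonnegative multiple of $X=\sqrt n\langle a,\cdot\rangle$. Put

$$h=h_a,\qquad\Delta=f-h=-h|\Delta|,\qquad J=\mathbb E[|\Delta|\,hAh].$$

Then $\langle f,Af\rangle=s-2J+\langle\Delta,A\Delta\rangle$, and $\Delta$ has only odd degrees.

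*Step 1: comparison with Gaussian noise.* For $r\in[\rho,1)$, define $T_r$ by $\langle f,T_rf'\rangle=\mathbb Ef(g/|g|)f'(g'/|g'|)$. Then $T_r=\mathbb EA_{\hat r}$, where $\hat r$ is the cosine of the angle between $g$ and $g'$.

The variable $\kappa(\hat r)$ is distributed as $(\kappa(r)\chi_n+Z)/\chi_{n-1}$, with independent chi and standard normal variables. Hence $\mathbb E|\kappa(\hat r)-\kappa(r)|=o(1)\kappa(r)$, uniformly in $r$. The distribution function of $|\xi|$ is concave, so (10) gives the pointwise bound

$$hT_rh\le\mathbb E\max\Big(1,\frac{\kappa(\hat r)}{\kappa(\rho)}\Big)\,hAh\le(1+o(1))\frac{\kappa(r)}{\kappa(\rho)}\,hAh.$$

Borell's inequality says that $\langle\Delta,T_r\Delta\rangle\le2\,\mathbb E[|\Delta|\,hT_rh]$.

Extend a unit-norm spherical harmonic of degree $m$ to $\mathbb R^n$ so that it is constant on rays. Its mean Hermite degree equals its Gaussian Dirichlet energy, which is $\nu_m=m(m+n-2)/(n-2)$. By Jensen's inequality, its $T_r$-eigenvalue is at least $r^{\nu_m}$. Therefore

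$$\sum_mr^{\nu_m}\|\Delta_m\|_2^2\le(2+o(1))\frac{\kappa(r)}{\kappa(\rho)}\,J. \tag{12}$$

Since $\kappa$ is integrable, integrating over $r\in[\rho,1)$ also gives

$$\sum_mm^{-2}\|\Delta_m\|_2^2\le CJ. \tag{13}$$

*Step 2: degrees at least three.* By Laplace's formula for Gegenbauer polynomials, $A$ has eigenvalues $\lambda_m=\mathbb E(\rho+i\sqrt{1-\rho^2}\,\xi)^m$. Thus

$$|\lambda_m|\le\mathbb Ee^{-cm(1-\xi^2)}\le Cm^{-3}\,\mathbb E(1-\xi^2)^{-3}\le Cm^{-3}.$$

For fixed $m$, we have $\lambda_m\to\rho^m$ and $\nu_m\to m$ as $n\to\infty$. Take $r=4/5$. Treating bounded and large $m$ separately gives, uniformly in $m$,

$$\lambda_m\le\rho^{\nu_m}+o(1),\qquad\lambda_m\le(\rho/r)^3r^{\nu_m}+o(1)m^{-2}\quad(m\ge3). \tag{14}$$

Moreover, $(\rho/r)^3\kappa(r)/\kappa(\rho)=\rho^2\sqrt{1-\rho^2}/0.384<0.9$. For large $n$, (12)–(14) therefore imply

$$\langle f,Af\rangle\le s-J/5+\|\Delta_1\|_2^2. \tag{15}$$

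*Step 3: degree one.* The choice of $a$ gives $\|\Delta_1\|_2=\|h_1\|_2-\|f_1\|_2=\mathbb E|\Delta X|$. By Hölder's inequality,

$$\|\Delta_1\|_2\le\big(\mathbb E|\Delta|\min(1,|X|)\big)^{3/4}\big(2\,\mathbb E[|X|+X^4]\big)^{1/4}\le CJ^{3/4}.$$

Let $\eta$ be a small absolute constant. If $\langle f,Af\rangle\le s-\eta$, the lemma holds because $\|\Delta\|_1\le2$. Otherwise, (14) gives $\langle f,T_\rho f\rangle\ge s-2\eta$. The Mossel–Neeman theorem supplies $a'$ with

$$\|h_1\|_2-\|f_1\|_2\le\|f-h_{a'}\|_2\le C\eta^c.$$

Thus $\|\Delta_1\|_2^2\le(C\eta^c)^{2/3}\cdot CJ\le J/10$ for small $\eta$. Now (15) and (11) finish the proof. □

### A.5 Cancelling the choice of hemisphere

Define $\phi_0=\phi$ and $\phi_{j+1}(t)=\mathbb E_\xi\,\phi_j\big(\rho t+\sqrt{(1-\rho^2)(1-t^2)}\,\xi\big)$. Each $\phi_j$ is even, takes values in $[0,1]$, and has mean $s$. Put

$$w_j=n^{2^j-1},\qquad\Psi=\sum_{j=0}^{12}w_j\phi_j.$$

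Thus $w_0=1$ and $w_j=nw_{j-1}^2$.

**Lemma A.3 (Majorant).** *For fixed $\varepsilon>0$ and large $n$, there is an even polynomial $Q$ of degree at most $\varepsilon n$ with $Q\ge\Psi$ on $[-1,1]$ and $\mathbb E[Q-\Psi]=O_\varepsilon(1/n)$.*

*Proof.* Work in the variable $x=\sqrt n\,t$, whose density is bounded, and put $F_j(x)=\phi_j(x/\sqrt n)$. Let $k$ be the largest even integer at most $\varepsilon n$, and let $L=\sqrt k/(2e)$.

Suppose $|H|\le C$ on $\mathbb R$ and the Fourier transform of $H$ is supported in $[-L,L]$. Bernstein's inequality gives $|H^{(k)}|\le CL^k$. Adding $CL^kx^k/k!$ to the Taylor polynomial of degree $k-1$ produces a majorant of $H$. Its mean excess is at most $2CL^kk^{k/2}/k!\le2C\,2^{-k}$. It therefore suffices to majorize each $F_j$ by such an $H$ with mean excess $O_\varepsilon(1/(nw_j))$. We then take the even part of the weighted sum of the polynomials.

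Fix a real even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. It has integral $1$, and its higher moments vanish. Put $K_L(x)=LK(Lx)$.

*The terms $j\ge1$.* Let $\pi_n(z)=\Theta(1)(1-z^2/n)_+^{(n-4)/2}$ be the density of $\sqrt n\,\xi$, and let $\sigma(x)=\sqrt{(1-\rho^2)(1-x^2/n)}$. Then

$$F_j(x)=\int F_{j-1}(y)\,\frac1{\sigma(x)}\,\pi_n\Big(\frac{y-\rho x}{\sigma(x)}\Big)\,dy.$$

Fix $N$. For large $n$, the derivatives of $\pi_n$ up to order $N$ are $O_N(e^{-z^2/4})$. Those of $\sigma$ and $1/\sigma$ are $O_N(1)$ on $|x|\le\sqrt n/2$. Differentiating under the integral shows that those of $F_j$ are $O_N(1)$ there.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. The function $\tilde F=1-\chi(x/\sqrt n)(1-F_j)$ majorizes $F_j$ with exponentially small mean excess. Taylor's theorem gives $\|\tilde F-\tilde F*K_L\|_\infty\le C_NL^{-N}$. Take $H=\tilde F*K_L+C_NL^{-N}$ with $N=2^{13}$.

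*The term $j=0$.* The function $\phi$ equals $1$ for $|t|\ge\sqrt{1-\rho^2}$, so extend $F_0$ by $1$ to $\mathbb R$. For $t>0$ and $y=t^2/(1-t^2)$, the derivative $\phi'(t)$ is a constant of order $\sqrt n$ times

$$(1-\kappa(\rho)^2y)_+^{(n-4)/2}(1+y)^{3/2}.$$

This expression decreases in $y$ for large $n$. Hence $F_0''$ is a compactly supported signed measure of total variation $O(1)$.

The function $R=\frac12(|\cdot|-|\cdot|*K)$ equals $-\int_{|x|}^\infty(y-|x|)K(y)\,dy$, so it decays rapidly. For large $C$, therefore,

$$|R(x)|\le S(x):=C\Big(\frac{\sin^2(x/2)}{x^2}+\frac{\cos^2(x/2)}{(x+\pi)^2}\Big).$$

The function $S$ is bounded and integrable, and its Fourier transform is supported in $[-1,1]$. We have $F_0-F_0*K_L=F_0''*\big(L^{-1}R(L\,\cdot)\big)$. Thus

$$H=F_0*K_L+|F_0''|*\big(L^{-1}S(L\,\cdot)\big)$$

majorizes $F_0$, and $\int(H-F_0)=O(L^{-2})=O_\varepsilon(1/n)$. □

Fix a pole $u_0\in\mathbb S$ and again write $b_u=\langle u,u_0\rangle$. Let $\Lambda$ be the uniform distribution on pairs $(u,v)$ with $\langle u,v\rangle=\rho$.

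**Lemma A.4 (Reweighting).** *Let $Q$ be an even polynomial of degree at most $k$, where $2\le k\le n$. There is a function $q(u,v)$, depending only on $(b_u,b_v)$, such that $\mathbb E_\Lambda q=0$, $|q|\le k(Cn/k)^{3k}\,\mathbb E|Q|$, and*

$$\mathbb E_\Lambda[q(u,v)h_a(u)h_a(v)]=Q(b_a)-\mathbb EQ\qquad\text{for all }a\in\mathbb S.$$

*Proof.* Put $F_{uv}(a)=h_a(u)h_a(v)$. Let $\Pi_m$ be the projection onto spherical harmonics of degree $m$. Its rank is $N_m\le(2en/m)^m$ for $m\le n$. The kernel $\mathbb E_\Lambda[F_{uv}(a)F_{uv}(a')]$ is rotation invariant. By the Funk–Hecke formula it acts on degree $m$ as a scalar $\beta_m$. Taking the trace gives $\beta_m=\|\Pi_mF_{uv}\|_2^2/N_m$.

We bound this below for even $m\in[2,n]$. Put $\gamma_m=\mathbb E[\mathrm{He}_m(g_u)F_{uv}(g)]$, where $\mathrm{He}_m$ is the monic Hermite polynomial. We have $\omega e^{\omega^2/2}k_\omega(y)=-\partial_\omega(e^{\omega^2/2}\cos\omega y)$. The Hermite generating function and Lemma A.1, applied with $u$ as the hub vector, give

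$$\sum_{m\ge2\text{ even}}(-1)^{m/2-1}\gamma_m\frac{\omega^{m-1}}{(m-1)!}=\frac{2\rho}\pi\,e^{\rho^2\omega^2/2}\int_0^{\omega\sqrt{1-\rho^2}}e^{y^2/2}\,dy.$$

Both factors on the right have nonnegative Taylor coefficients. Keeping only the linear term of the integral gives $|\gamma_m|\ge c\rho^m(m-1)!!\ge(cm)^{m/2}$.

Take a unit vector $u'$ orthogonal to $u$ and $v$. The polynomial $(\langle a,u\rangle+i\langle a,u'\rangle)^m$ is harmonic and has modulus at most $1$ on $\mathbb S$. Averaging $(g_u+ig_{u'})^m$ over $g_{u'}$ gives $\mathrm{He}_m(g_u)$. The integral of this polynomial against $F_{uv}$ on $\mathbb S$ is therefore $\gamma_m/\mathbb E|g|^m$. Since $\mathbb E|g|^m\le(2n)^{m/2}$, we obtain $\beta_m\ge(cm/n)^{2m}$.

Let $Q_m=\Pi_m[a\mapsto Q(b_a)]$, so that $\|Q_m\|_\infty\le N_m\mathbb E|Q|$. Define

$$q(u,v)=\sum_{2\le m\le k,\ m\text{ even}}\beta_m^{-1}\langle Q_m,F_{uv}\rangle.$$

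The required identity follows from the definition of $\beta_m$. The size bound follows because $(Cn/m)^{3m}$ increases in $m\le n$. Since $\mathbb E_\Lambda F_{uv}$ is constant, $\mathbb E_\Lambda q=0$. Finally, $q$ is invariant under orthogonal maps fixing $u_0$, so it depends only on $(b_u,b_v)$. □

### A.6 A hard distribution of biases

Call $(b,b')$ *admissible* if $|b|,|b'|\le0.7$ and $|b-b'|\le1/4$. For such a pair,

$$\Pr[x,x']=(1+bx+b'x'+\rho xx')/4 \tag{16}$$

is a distribution on $\{\pm1\}^2$ whose atoms all exceed $0.01$. Its correlation coefficient $\tilde\rho=(\rho-bb')/\sqrt{(1-b^2)(1-b'^2)}$ is bounded away from $0$ and $1$.

For $m\in[-1,1]$, define $\tau(m)\in[-\infty,\infty]$ by $\mathbb E\operatorname{sgn}(Z+\tau(m))=m$. For $r$-correlated standard normals $Z,Z'$, put

$$\Gamma_r(m,m')=\mathbb E[\operatorname{sgn}(Z+\tau(m))\operatorname{sgn}(Z'+\tau(m'))].$$

**Lemma A.5.** *For every sufficiently small $\delta>0$, there is a distribution $\mathcal C$ on admissible pairs such that every odd Borel $\mu:[-1,1]\to[-1,1]$ satisfies*

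$$\delta\mu(\rho)+(1-\delta)\,\mathbb E_{\mathcal C}\Gamma_{\tilde\rho}(\mu(b),\mu(b'))\le s+\frac{C\delta}{\ln(2/\delta)}. \tag{17}$$

*Proof.* Put $n=\lceil256\ln(1/\delta)\rceil$ and $w_*=1/\delta-\sum_{j=0}^{12}w_j=\Theta(e^{n/256})$. Take $Q$ from Lemma A.3 and $q$ from Lemma A.4. Since $\mathbb E|Q|=\mathbb EQ$ is polynomially bounded in $n$, a small absolute $\varepsilon$ ensures $|q|\le e^{n/1000}$.

Let $u_0,u_1,\dots,u_{13}$ be the walk that starts at the pole and has transition operator $A$. Consider the nonnegative measure

$$\nu=(w_*-q)\Lambda+\sum_{j=1}^{12}w_j\,\mathrm{Law}(u_j,u_{j+1}),$$

which has mass $1/\delta-1$. We claim that every odd Borel $f:\mathbb S\to\{\pm1\}$ satisfies

$$\mathbb Ef(u_1)+\int f(u)f(v)\,d\nu\le\frac s\delta+\frac Cn. \tag{18}$$

Take $h=h_a$ from Lemma A.2. Put $\eta_*=\|f-h\|_1$ and $\eta_j=\mathbb E|f(u_j)-h(u_j)|$.

*The heavy edges.* By Lemmas A.2 and A.4, the measure $(w_*-q)\Lambda$ contributes at most

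$$w_*s-cw_*\eta_*^2-Q(b_a)+\mathbb EQ+2e^{n/1000}\eta_*.$$

*The walk.* First, $\mathbb Ef(u_1)\le\phi_0(b_a)+\eta_1$. For $j\ge1$, condition on $\langle a,u_{j-1}\rangle$. If its modulus is at most $0.9$, then $\langle a,u_j\rangle$ has density $O(\sqrt n)$. Otherwise $|\langle a,u_j\rangle|>0.3$. So (11) applies to $\langle a,u_j\rangle$, and

$$\mathbb Ef(u_j)f(u_{j+1})\le\mathbb E[f(u_j)\,Ah(u_j)]+\eta_{j+1}\le\phi_j(b_a)-c\eta_j^2+\eta_{j+1}.$$

*The endpoint.* Let $\mathcal E$ be the event that $|b_{u_j}-\rho^j|\le0.01$ for all $j\le13$. It fails with probability at most $e^{-cn}$. On $\mathcal E$, the coordinate $b_{u_{13}}$ lies in $[-0.02,0.02]$ and has density $O(\sqrt n)$. A uniform coordinate has density at least $c\sqrt n\,e^{-n/4000}$ on that interval. Both laws on the sphere are invariant under rotations fixing $u_0$. Hence

$$\eta_{13}\le Ce^{n/4000}\eta_*+e^{-cn}.$$

Add these bounds with their weights. We have $\Psi(b_a)\le Q(b_a)$ and $\mathbb EQ\le s\sum_jw_j+C/n$. The left side of (18) is therefore at most

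$$\frac s\delta+\frac Cn+\sum_{j=1}^{12}\big(w_{j-1}\eta_j-cw_j\eta_j^2\big)+\big(3e^{n/1000}\eta_*-cw_*\eta_*^2\big).$$

Each summand is at most $w_{j-1}^2/(4cw_j)=O(1/n)$. The last bracket is $O(e^{n/500-n/256})$. This proves (18).

Now let $u^\perp$ be the unit vector along $u-b_uu_0$. Apply (18) to

$$f(u)=\operatorname{sgn}\big(\langle g,u^\perp\rangle+\tau(\mu(b_u))\big),$$

resolving ties and the two poles by a fixed odd Borel rule, and average over the Gaussian $g$. The first term becomes $\mu(\rho)$. A pair with admissible biases contributes $\Gamma_{\tilde\rho}(\mu(b_u),\mu(b_v))$.

All walk pairs in $\nu$ have admissible biases on $\mathcal E$. So do all pairs with $|b_u|,|b_v|\le1/8$. The remaining $\nu$-mass is at most $8w_*e^{-n/128}+e^{-cn}\sum_jw_j=O(1/n)$. Push $\nu$ forward to $(b_u,b_v)$, move the inadmissible mass to $(0,0)$, and normalize to obtain $\mathcal C$. Multiplying (18) by $\delta$ gives (17). □

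### A.7 Reduction from Unique Games

We use UGC in its standard form (Khot et al., 2007). For every $\eta>0$ there is an alphabet size $R\ge1/\eta$ for which it is NP-hard to distinguish left-regular bipartite unique games of value at least $1-\eta$ from those of value at most $\eta$.

We also use the two-function case of Mossel (2010, Theorem 1.14). Fix a distribution on $\{\pm1\}^2$ with full support and correlation coefficient $r\in(0,1)$, and fix $\gamma>0$. There is $\tau_0>0$, independent of $R$, with the following property. If $f,f':\{\pm1\}^R\to[-1,1]$ have all influences at most $\tau_0$ under their marginal product measures, then

$$\mathbb Ef(x)f'(x')\le\Gamma_r(\mathbb Ef,\mathbb Ef')+\gamma.$$

*Proof of Theorem 5.1.* Fix a rational $\gamma\in(0,B/10)$. Round the biases by an odd map to a fine, finite, symmetric set $\mathcal B\subset(-1,1)$ of rationals. Let $\bar\rho$ be the image of $\rho$, with $|\bar\rho-\rho|\le\gamma$. Use $\bar\rho$ in (16), and approximate the probabilities in $\mathcal C$ by rationals. For fine enough rounding, the distributions (16) keep full support and positive correlation. By uniform continuity of $\Gamma$, the rounded form of (17) holds for every odd $\mu$ on $\mathcal B$, with extra error $\gamma$. These finite data depend only on $\delta$.

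*Construction.* Introduce a hub variable. For each right vertex $y$ of the game, each $b\in\mathcal B$, and each $x\in\{\pm1\}^R$, introduce a literal $f_{y,b}(x)$, identifying $f_{y,-b}(-x)$ with $-f_{y,b}(x)$.

For a left vertex $z$, a *query* $(z,b,x)$ chooses a random edge $zy$. It resamples each coordinate of $x$ with probability $\gamma$ from the distribution of mean $b$. It then permutes the coordinates by the constraint on $zy$ and reads $f_{y,b}$ at the result.

Choose $z$ uniformly and generate an equation as follows.

- With probability $\delta$, draw $x$ with independent coordinates of mean $\bar\rho$. Equate a query $(z,\bar\rho,x)$ with the hub.
- Otherwise, draw $(b,b')$ from $\mathcal C$ and draw the pairs $(x_i,x_i')$ independently from (16). Equate independent queries $(z,b,x)$ and $(z,b',x')$.

Each equation is a signed edge, weighted by its probability. The hub has weighted degree exactly $\delta$. Loops have total weight $e^{-\Omega(R)}$, which is at most $\gamma$ for small $\eta$. Replace them by one isolated edge of the same weight.

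*Completeness.* Given a labeling of value $1-\eta$, set the hub to $1$ and let $f_{y,b}$ return the coordinate indexed by the label of $y$. The value is at least $(1+\bar\rho)/2-3\gamma-2\eta$. For small $\eta$, this is at least $(1+\rho)/2-B$.

*Soundness.* Take any assignment, negated if necessary so that the hub is $1$. Let $f_{z,b}(x)$ be the expected answer to the query $(z,b,x)$. It is an average of permuted copies of the noise-smoothed functions $f_{y,b}$. Its mean under bias $b$ is odd in $b$.

Choose one $\tau_0$ that works for all the finitely many distributions (16) in use. Call $z$ *influential* if some $f_{z,b}$ has an influence above $\tau_0$. For any other $z$, Mossel's theorem and (17) bound the conditional satisfaction probability by $(1+s)/2+CB+\gamma$.

Suppose at least a $\gamma$ fraction of the left vertices are influential. Label each of them by an influential coordinate. Influence is convex, so on at least a $\tau_0/2$ fraction of that vertex's edges, the matching coordinate has influence at least $\tau_0/2$ in a smoothed $f_{y,b}$. Each smoothed function has total influence at most $1/\gamma$. Thus each $y$ has at most $2|\mathcal B|/(\gamma\tau_0)$ such coordinates. Labeling $y$ by a random one satisfies an expected fraction at least $\gamma^2\tau_0^2/(4|\mathcal B|)$ of the game.

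Choose $\eta$ below this number. A game of value at most $\eta$ then yields $\mathrm{OPT}\le(1+s)/2+C_0B$. Since $1+s=\alpha(1+\rho)$, the stated gap follows.

*Consequence for repair credit.* For $C_W=0$, let $W$ consist of the hub. Otherwise, attach a new leaf to the hub by an edge of weight $C_W$, and commit both endpoints so that this edge is satisfied. Then $M=1$ and $D=\delta$. Rooting the flow at the hub, with its parameter $\eta$ equal to $1$, gives $U^{\rm flow}=0$.

On completeness instances, an algorithm achieving (5) with constant $C_0+2$ would have expected value at least

$$C_W+\alpha\,\frac{1+\rho}2+(C_0+1)B.$$

This exceeds the optimum of every soundness instance by at least the constant $B$. Running the algorithm and evaluating its output would distinguish the two cases with one-sided error and constant success probability, so $\mathrm{NP}=\mathrm{RP}$. □
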